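# Murphy Diagrams for Prediction Intervals: When Are the Elementary Scores Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The class of all $\alpha$-prediction intervals of a distribution can be elicited by mixtures of elementary scores, one for each interval. We ask whether these mixtures are the only consistent scoring functions, so that a Murphy diagram decides forecast dominance. The answer depends on the coverage level. Relative to all distributions on the real line, every consistent score is a mixture if and only if $\alpha\neq1/3$. Relative to the continuous, strictly increasing distribution functions, this holds if and only if $\alpha\ge1/2$. Neither result assumes any smoothness or continuity of the score. In the exceptional cases we construct new consistent scores, and we show that no family of decision problems with a bounded number of actions decides dominance. At level $1/3$, the new scores and the elementary ones generate all consistent scores on every finite set of outcomes.

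## 1 Introduction

A forecast usually serves many users, who face different decisions and bear different costs. An evaluator therefore asks for a specified functional of the predictive distribution and ranks the answers with a scoring function that is consistent for it (Gneiting, 2011). This leaves a choice to be made. A functional typically has many consistent scores, and they can rank imperfect forecasts differently (Patton, 2020).

For event probabilities, quantiles and expectiles, there is a remedy. Subject to mild regularity, every consistent score is a mixture of elementary scores, each of which describes a binary decision (Schervish, 1989; Ehm, Gneiting, Jordan and Krüger, 2016). A plot of the average elementary scores, called a Murphy diagram, then shows whether one forecaster is at least as good as another under all consistent scores.

Fissler, Frongillo, Hlavinová and Rudloff (2021), henceforth FFHR, brought this tool to interval forecasts. Their forecaster reports the set $\mathcal I_\alpha(F)$ of all intervals with probability at least $\alpha$ under $F$. They attach an elementary score to each interval, prove that mixtures of these scores are consistent, and propose the corresponding Murphy diagram. They do not consider the converse, on which the interpretation of the diagram rests. *Is every consistent score for $\mathcal I_\alpha$ a mixture of the elementary ones? Can a forecaster who is at least as good everywhere on the diagram lose under a consistent score?*

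We answer both questions for every level $\alpha$. The notion of a mixture must first be completed by admitting non-compact intervals, infinite mixing measures, and changes on ties and null sets (Definition 2.1). Theorem 2.2 then states that the converse holds for arbitrary distributions at every level except $1/3$. For continuous, strictly increasing distribution functions, it holds exactly at the levels $\alpha\ge1/2$. This justifies the diagram at the customary levels of 50, 80, 90 and 95 per cent. Theorem 2.3 shows that in the remaining cases the diagram cannot be repaired by adding decision problems with three, four or any bounded number of actions.

The two critical levels have a common explanation. Our additional scores use the $2\alpha$-quantile, which requires $\alpha<1/2$. For a continuous, strictly increasing distribution function, this quantile can be read off $\mathcal I_\alpha(F)$ by placing two intervals end to end. With atoms this fails, since the two intervals share an endpoint. However, $\mathcal I_\alpha(F)$ always determines a $(1-\alpha)$-quantile, and $1-\alpha=2\alpha$ precisely when $\alpha=1/3$.

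Section 2 states the main results, and Section 3 provides two general tools. Sections 4 and 5 establish the mixture representations, and Section 6 introduces the new scores. We discuss related work in Section 7. Two technical proofs are given in the Appendix.

## 2 Mixture representations and forecast dominance

### 2.1 Notation

Fix $\alpha\in(0,1)$. Let $\mathcal M_0$ be the class of Borel probability measures on $\mathbb R$, identified with their distribution functions. Let $\mathcal M_c$ be the subclass of continuous, strictly increasing distribution functions, and let $\Phi$ be the standard normal distribution. Put
$$\mathcal I_\alpha(F)=\{(a,b)\mid -\infty\le a\le b\le\infty,\ F([a,b]\cap\mathbb R)\ge\alpha\}.$$
For $F\in\mathcal M_c$, this is the epigraph of the increasing homeomorphism
$$\gamma_F\colon[-\infty,F^{-1}(1-\alpha)]\to[F^{-1}(\alpha),\infty],\qquad \gamma_F(a)=F^{-1}(F(a)+\alpha).$$

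A *score* on a class $\mathcal M$ is a map $S\colon\mathcal I_\alpha(\mathcal M)\times\mathbb R\to\mathbb R$ such that each $S(A,\cdot)$ is Borel and integrable under every member of $\mathcal M$. We write $S(F,y)$ for $S(\mathcal I_\alpha(F),y)$, and a bar denotes integration in $y$, as in $\bar S(F,G)=\int S(F,y)\,dG(y)$. The score is *$\mathcal M$-consistent* if $\bar S(G,G)\le\bar S(F,G)$ for all $F,G\in\mathcal M$. It is *strictly* so if equality implies $\mathcal I_\alpha(F)=\mathcal I_\alpha(G)$. These are exhaustive scores in the terminology of FFHR.

Let $\mathcal J$ be the set of all intervals other than $\emptyset$ and $\mathbb R$, including singletons. Equip it with the $\sigma$-algebra generated by the sets $\{J\mid y\in J\}$, $y\in\mathbb R$. Write $\|F-G\|=\sup_J|F(J)-G(J)|$.

A distribution is *generic* if it has finite support and gives no interval probability exactly $\alpha$. An example is the empirical distribution of an ensemble of $n$ members with $n\alpha\notin\mathbb N$. If a function $\phi$ is $G$-integrable, there are generic $p_n$ with
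$$\|p_n-G\|\to0,\qquad \bar\phi(p_n)\to\bar\phi(G).\tag{2.1}$$
To see this, apply the Glivenko–Cantelli theorem and the strong law to a sample from $G$, and perturb the weights slightly. In particular, $J\mapsto G(J)$ is measurable.

### 2.2 Mixtures of elementary scores

Let $t_F(J)=\mathbf 1\{F(J)\ge\alpha\}$. The *elementary score* of a compact interval $J$ is
$$S_J(F,y)=\big(t_F(J)-\mathbf 1_J(y)\big)\big(\alpha-\mathbf 1_J(y)\big).$$
It is the regret of a user who may pay $\alpha$ for a ticket worth $\mathbf 1_J(y)$. FFHR (Theorem 4.2 and Remark 4.3) show that $\int S_{[a,b]}\,d\mu(a,b)$ is $\mathcal M_0$-consistent for every finite measure $\mu$ on $\{(a,b)\in\mathbb R^2\mid a\le b\}$. If $\mu$ charges every non-empty open set, this score is strictly consistent on their class $\mathcal M_{\alpha,\mathrm{inc}}$, which contains $\mathcal M_c$ and all generic distributions.

A *tie* of $F$ is an interval $J$ with $F(J)=\alpha$. A *rule for $F$* is a measurable function $t\colon\mathcal J\to[0,1]$ that agrees with $t_F$ except on ties. To accommodate infinite mixing measures, we compare each forecast with the fixed forecast $\Phi$. A rule for $F$ agrees with $t_\Phi$ outside
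$$B_F=\{J\mid (F(J)-\alpha)(\Phi(J)-\alpha)\le0\}.$$
Call a measure $\mu$ on $\mathcal J$ *admissible* for $\mathcal M$ if $\mu(B_F)<\infty$ for all $F\in\mathcal M$. For a rule $t$ for such an $F$, define
$$D_\mu(t,y)=\int\big(t(J)-t_\Phi(J)\big)\big(\alpha-\mathbf 1_J(y)\big)\,d\mu(J).$$

**Definition 2.1.** A score $S$ on $\mathcal M$ is a *mixture* if there are an admissible measure $\mu$ and an $\mathcal M$-integrable function $g$ with the following property. For each $F\in\mathcal M$ there is a rule $t$ for $F$ such that
$$S(F,y)=g(y)+D_\mu(t,y)+e_F(y),\tag{2.2}$$
where $e_F=0$ almost surely under $F$, and $e_F\ge0$ almost surely under every $G\in\mathcal M$.

The term $e_F$ is a surcharge on outcomes that the forecast rules out, and any converse has to allow it. For instance, $\mathcal I_{1/2}(F)$ determines $F=(\delta_0+\delta_1)/2$, so the score of this forecast can be raised outside $\{0,1\}$ without affecting consistency.

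The function $D_\mu(t,\cdot)$ has variation at most $2\mu(B_F)$, so it is bounded and Borel. The identity
$$\bar D_\mu(t,G)=\int\big(t(J)-t_\Phi(J)\big)\big(\alpha-G(J)\big)\,d\mu(J)$$
is clear for finitely supported $G$ and extends to all $G$ by (2.1). If $\mu(B_G)<\infty$, it follows that
$$\bar D_\mu(t,G)\ge H_\mu(G):=\int\Big[t_\Phi(J)\big(G(J)-\alpha\big)-\big(G(J)-\alpha\big)_+\Big]\,d\mu(J),\tag{2.3}$$
with equality when $t$ is a rule for $G$. Hence every mixture is consistent.

### 2.3 Main results

**Theorem 2.2 (Mixture representation).**

(i) *Let $\mathcal M$ contain all generic distributions, as do $\mathcal M_0$ and $\mathcal M_{\alpha,\mathrm{inc}}$. Every $\mathcal M$-consistent score for $\mathcal I_\alpha$ is a mixture if and only if $\alpha\ne1/3$.*

(ii) *Every $\mathcal M_c$-consistent score for $\mathcal I_\alpha$ is a mixture if and only if $\alpha\ge1/2$.*

Now let $\mathcal M$ be $\mathcal M_0$ or $\mathcal M_c$. A *comparison* consists of finitely many cases with weights $\pi_i>0$. In case $i$, two forecasters report $\mathcal I_\alpha(F_i)$ and $\mathcal I_\alpha(F_i')$, and the outcome has distribution $G_i$, where $F_i,F_i',G_i\in\mathcal M$. Put
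$$\Delta(S)=\sum_i\pi_i\big(\bar S(F_i,G_i)-\bar S(F_i',G_i)\big).$$
Point masses $G_i$ give differences of realised scores. The Murphy diagram displays $J\mapsto\Delta(S_J)$.

A score is *continuous at $F$* if, for every $G\in\mathcal M$,
$$\bar S\big((1-\lambda)F+\lambda G,\,G\big)\to\bar S(F,G)\qquad\text{as }\lambda\downarrow0.$$
Every score on $\mathcal M_0$ is continuous at a generic $F$, since the report does not change for small $\lambda$.

The *rank* of $S$ is the dimension of the span of the functions $S(F,\cdot)-S(F',\cdot)$. Elementary scores have rank at most one. The loss of a user who chooses among $d+1$ actions on the basis of the report has rank at most $d$.

**Theorem 2.3 (Dominance).**

(i) *Let $\mathcal M=\mathcal M_0$ and $\alpha\ne1/3$, or let $\mathcal M=\mathcal M_c$ and $\alpha\ge1/2$. If $\Delta(S_J)\le0$ for every compact interval $J$, then $\Delta(S)\le0$ for every $\mathcal M$-consistent score that is continuous at all $F_i$ and $F_i'$.*

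(ii) *Let $\mathcal M=\mathcal M_0$ and $\alpha=1/3$, or let $\mathcal M=\mathcal M_c$ and $\alpha<1/2$. For every $d\ge1$ there is a comparison, with all its distributions in $\mathcal M_c$, such that:*

- *$\Delta(S)\le0$ for every $\mathcal M$-consistent score of rank at most $d$;*
- *$\Delta(S)>0$ for some $\mathcal M$-consistent score of rank $d+1$;*
- *$\Delta(S)>0$ for some $\mathcal M$-consistent score that is strictly $\mathcal M_c$-consistent and continuous at every $F\in\mathcal M_c$.*

## 3 Structural results

Throughout this section, $F_\lambda=(1-\lambda)F+\lambda G$, and $t^G$ is the rule for $F$ that equals $t_G$ on the ties of $F$. As $\lambda\downarrow0$, we have $t_{F_\lambda}\to t^G$ pointwise. Every rule for $F_\lambda$ equals $t_\Phi$ outside $B_F\cup B_G$, which justifies dominated convergence below.

### 3.1 From Bayes risks to scores

The first lemma shows that a mixture can be recognised from its minimal expected score.

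**Lemma 3.1.** *Let $\mu$ be admissible for a convex class $\mathcal C$, let $\phi$ be $\mathcal C$-integrable, and let $F\in\mathcal C$. Suppose that $\bar\phi\ge H_\mu$ on $\mathcal C$, with equality at $F$. Then there is a rule $t$ for $F$ such that $\bar\phi\ge\bar D_\mu(t,\cdot)$ on $\mathcal C$, with equality at $F$.*

*Proof.* For $G\in\mathcal C$, the assumptions and (2.3) give
$$(1-\lambda)H_\mu(F)+\lambda\bar\phi(G)\ge H_\mu(F_\lambda)=\bar D_\mu(t_{F_\lambda},F_\lambda)\ge(1-\lambda)H_\mu(F)+\lambda\bar D_\mu(t_{F_\lambda},G).$$
Cancelling and letting $\lambda\downarrow0$ yields $\bar\phi(G)\ge\bar D_\mu(t^G,G)$. Thus $f(t,G)=\bar\phi(G)-\bar D_\mu(t,G)$ satisfies $\inf_G\max_t f(t,G)\ge0$.

The ties of $F$ have finite measure. Modulo null sets, the rules for $F$ therefore form a convex, weak\* compact subset of $L^\infty$ of the ties. The function $f$ is affine in each argument and continuous in $t$. Under these conditions, the minimax theorem of Kneser (1952) allows us to interchange the infimum and the maximum. Equality at $F$ holds for every rule. ∎

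### 3.2 Dominance under mixtures

**Lemma 3.2.** *Let $S$ be a mixture on $\mathcal M\in\{\mathcal M_0,\mathcal M_c\}$ that is continuous at all forecasts of a comparison. If $\Delta(S_J)\le0$ for every compact interval $J$, then $\Delta(S)\le0$.*

*Proof.* Let $S$ be continuous at $F$, and let $G\in\mathcal M$. Since $G\ll F_\lambda$, we have $\bar e_{F_\lambda}(G)=0$. The rules attached to $F_\lambda$ in (2.2) converge to $t^G$ at every $J$ with $G(J)\ne\alpha$. Continuity thus gives $\bar S(F,G)=\bar g(G)+\bar D_\mu(t^G,G)$. Comparing this with (2.2), we obtain
$$\bar e_F(G)+\int_{\{F(J)=\alpha\}}|t(J)-t_G(J)|\,|\alpha-G(J)|\,d\mu(J)=0.$$
Both terms are non-negative, so both vanish.

Let $G$ run through the normal distributions with rational parameters and the point masses at the atoms of $F$. Every tie has probability above $\alpha$ under one of these countably many distributions and below $\alpha$ under another. As $t(J)$ cannot equal both $1$ and $0$, the ties of $F$ are $\mu$-null. Consequently,
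$$\Delta(S)=\int\sum_i\pi_i\big(t_{F_i}(J)-t_{F_i'}(J)\big)\big(\alpha-G_i(J)\big)\,d\mu(J).$$
If $J$ is not a tie of any forecast, the integrand is the limit of $\Delta(S_{J_n})$ along compact intervals $J_n\uparrow J$. It is therefore non-positive almost everywhere. ∎

In particular, Theorem 2.3(i) follows from Theorem 2.2.

## 4 Arbitrary distributions

In this section, $\mathcal M$ contains the generic distributions and $S$ is $\mathcal M$-consistent.

### 4.1 Finitely many outcomes

Let $O=\{y_1<\dots<y_N\}$. A *segment* is a non-empty proper subset $K=\{y_{i+1},\dots,y_j\}$. Put $v_K=\alpha-\mathbf 1_K\in\mathbb R^O$. The hyperplanes $\Pi_K=\{p\mid p(K)=\alpha\}$ divide the open simplex of distributions with support $O$ into *chambers*. A *wall* is a relatively open common facet of two chambers.

On a chamber $C$ the functional $\mathcal I_\alpha$ is constant, so the score restricts to a vector $s_C\in\mathbb R^O$. Suppose that a wall in $\Pi_K$ separates $C^-$ from $C^+$, with $p(K)>\alpha$ on $C^+$. By consistency, $\langle s_{C^+}-s_{C^-},p\rangle$ is non-positive on $C^+$ and non-negative on $C^-$. It vanishes on the wall, which spans $v_K^\perp$. Hence
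$$s_{C^+}-s_{C^-}=w\,v_K\quad\text{for some }w\ge0.\tag{4.1}$$
We call $w$ the *weight* of the wall.

**Lemma 4.1.** *Let $p$ have support $O$, and consider a family of segments with $p(K)=\alpha$. If their vectors $v_K$ are linearly dependent, then $1/\alpha$ is an integer and the family contains a partition of $O$ into $1/\alpha$ segments.*

*Proof.* Regard $\{y_{i+1},\dots,y_j\}$ as an edge from $i$ to $j$. Since $p$ has positive entries, distinct edges of the family have distinct starts and distinct ends. Suppose that $\sum\lambda_Kv_K=0$, and compare the coordinates $y_k$ and $y_{k+1}$ for $0<k<N$. The coefficient of the edge ending at $k$ equals that of the edge starting at $k$, where a missing edge counts as zero. Thus an edge with non-zero coefficient extends to a path from $0$ to $N$. ∎

**Proposition 4.2.** *If $\alpha\ne1/3$, there are numbers $w^O_K\ge0$ such that, for all generic $p,p'$ supported in $O$ and all $y\in O$,*
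$$S(p,y)-S(p',y)=\sum_Kw^O_K\big(\mathbf 1\{p(K)\ge\alpha\}-\mathbf 1\{p'(K)\ge\alpha\}\big)\big(\alpha-\mathbf 1_K(y)\big).\tag{4.2}$$

*Proof.* If $\alpha=1/2$, complementary segments define the same hyperplane. In that case, discard the segments containing $y_N$ and give them weight zero.

By Lemma 4.1, each face of codimension two lies in exactly two of the hyperplanes, and their normals are independent. Four chambers surround the face, and the four jumps (4.1) around it sum to zero. Therefore opposite walls have equal weights. Any two walls in $\Pi_K$ are connected within $\Pi_K$ through faces of codimension two, so they have a common weight $w_K^O$.

Adding the jumps along a path of chambers gives (4.2) for distributions with full support. A generic distribution on the boundary of the simplex has the same value of $\mathcal I_\alpha$ as all nearby interior points. ∎

### 4.2 The real line

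*Proof of sufficiency in Theorem 2.2(i).* We first construct $\mu$. Take $p=\delta_x$ and $p'=\delta_z$ in (4.2), and evaluate at $y=z$ and $y=x$. This shows that the segments containing exactly one of $x,z$ have total weight
$$S(\delta_x,z)-S(\delta_z,z)+S(\delta_z,x)-S(\delta_x,x),\tag{4.3}$$
which does not depend on $O\supseteq\{x,z\}$.

Let $\mathcal R$ be the ring of finite unions of cylinders $\{J\mid J\cap O=K\}$, where $O$ is finite and $K$ is a segment of $O$. It generates the $\sigma$-algebra of $\mathcal J$, since every $J$ misses an integer. Let $\mu_O$ put mass $w_K^O$ on the convex hull of $K$. By (4.3), for each $E\in\mathcal R$, the numbers $\mu_O(E)$ are bounded over all sufficiently large $O$.

Taking limits along an ultrafilter refining the inclusion order gives a finite-valued, finitely additive function $\mu$ on $\mathcal R$. The cylinders are compact and open in $\mathcal J\subset\{0,1\}^{\mathbb R}$. Hence $\mu$ is countably additive on $\mathcal R$ and extends to a measure.

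For generic $p,p'$, the function $J\mapsto(t_p(J)-t_{p'}(J))(\alpha-\mathbf 1_J(y))$ is a linear combination of indicators of cylinders. Thus (4.2) passes to the limit:
$$S(p,y)-S(p',y)=\int\big(t_p(J)-t_{p'}(J)\big)\big(\alpha-\mathbf 1_J(y)\big)\,d\mu(J),\qquad y\in\mathbb R.\tag{4.4}$$

Next, let $G\in\mathcal M_0$ and $\varepsilon=\min(\alpha,1-\alpha)/2$. Choose a finite set $O$ such that every interval missing $O$ has probability less than $\varepsilon/2$ under both $G$ and $\Phi$. If $\|G'-G\|<\varepsilon$, each interval in $B_{G'}$ meets $O$ but does not contain it. These intervals form a set of finite measure. Hence $\mu$ is admissible for $\mathcal M_0$, and $\|p_n-G\|\to0$ implies
$$H_\mu(p_n)\to H_\mu(G),\qquad \bar D_\mu(t_{p_n},G)-H_\mu(p_n)\to0.\tag{4.5}$$

Put $g=S(\delta_0,\cdot)-D_\mu(t_{\delta_0},\cdot)$. By (4.4), $S(p,\cdot)=g+D_\mu(t_p,\cdot)$ for all generic $p$.

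Finally, fix $F\in\mathcal M$. Let $\phi=S(F,\cdot)-g$, and let $\mathcal C$ be the class of distributions that integrate $\phi$. Consistency gives $\bar\phi(p)\ge H_\mu(p)$ for generic $p$. By (2.1) and (4.5), this inequality extends to $\mathcal C$. For generic $p_n$ with $\|p_n-F\|\to0$, consistency also gives
$$\bar\phi(F)\le\bar D_\mu(t_{p_n},F)\to H_\mu(F).$$
Lemma 3.1 now provides a rule $t$. Since $\mathcal C$ contains all point masses, $e_F=\phi-D_\mu(t,\cdot)$ is non-negative, and its integral under $F$ is zero. ∎

## 5 Continuous distributions

Let $\alpha\ge1/2$, and put $r=1-\alpha$ and $s=2\alpha-1$. Let $S$ be $\mathcal M_c$-consistent. Each $S(F,\cdot)$ is integrable under every atomless distribution $G$, because $(G+\Phi)/2\in\mathcal M_c$. For such $G$, define
$$H(G)=\inf_{F\in\mathcal M_c}\bar S(F,G).$$
Individual values of the score are now unconstrained, so we need a substitute for point masses.

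### 5.1 Blocks and exchange inequalities

A *block* is an atomless distribution whose support is a compact interval. Cutting its support into subintervals writes it as a convex combination of blocks. Write $\nu\prec\nu'$ if the support of $\nu$ lies strictly to the left of that of $\nu'$. For blocks $\nu\prec\kappa\prec\nu'$, define the *triple*
$$[\nu,\kappa,\nu']=r\nu+s\kappa+r\nu'.$$
We say that $F\in\mathcal M_c$ *fits* this triple if $\nu$ is supported in $(-\infty,F^{-1}(r))$, the map $\gamma_F$ carries $\nu$ to $\nu'$, and, when $s>0$, the block $\kappa$ is supported in $[F^{-1}(r),F^{-1}(\alpha)]$.

**Lemma 5.1.**

(i) *If $F$ fits $G$, then $H(G)=\bar S(F,G)$, and $t_F$ is a rule for $G$.*

(ii) *If $\nu_1\prec\nu_2\prec\kappa_j\prec\nu_1'\prec\nu_2'$ for $j=1,2$, then a single $F$ fits all four triples $[\nu_i,\kappa_j,\nu_i']$. In particular, every triple is fitted by some $F$.*

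(iii) *Suppose that a single $F$ fits $G_1$ and $G_2$, and that $c_1G_1+c_2G_2=c_1G_1'+c_2G_2'$ for triples $G_1',G_2'$ and $c_1,c_2>0$. Then*
$$c_1H(G_1)+c_2H(G_2)\ge c_1H(G_1')+c_2H(G_2').$$

*Proof.* (i) Every interval $[a,\gamma_F(a)]$ has $G$-probability $r+s=\alpha$. Thus $(1-\varepsilon)G+\varepsilon F\in\mathcal M_c$ has the same prediction intervals as $F$. Both claims follow as $\varepsilon\downarrow0$.

(ii) Choose $l\le u$ strictly between the supports of $\nu_2$ and $\nu_1'$. Take $l=u$ if $s=0$, and otherwise let $[l,u]$ contain the supports of $\kappa_1,\kappa_2$. The increasing maps carrying $\nu_i$ to $\nu_i'$ extend to an increasing homeomorphism $\gamma\colon[-\infty,l]\to[u,\infty]$. Spread mass $r$ with positive density over $(-\infty,l)$, add its image under $\gamma$, and spread mass $s$ uniformly over $[l,u]$. The resulting $F$ lies in $\mathcal M_c$ and has $\gamma_F=\gamma$.

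(iii) By (i), the left side equals $c_1\bar S(F,G_1')+c_2\bar S(F,G_2')$. ∎

The next lemma, proved in the Appendix, separates off the linear part of $H$.

**Lemma 5.2.** *There are a Borel function $h$, integrable under every block, and a real function $w$ such that every triple $G=[\nu,\kappa,\nu']$ satisfies*
$$H(G)=\bar h(G)-r\,w(\nu,\nu').\tag{5.1}$$
*With respect to $\prec$, the function $w$ is non-decreasing in $\nu$ and non-increasing in $\nu'$.*

### 5.2 The mixing measure

**Proposition 5.3.** *There are a measure $\mu$, admissible for all atomless distributions, and a Borel function $g$, integrable under every block, such that $H(G)=\bar g(G)+H_\mu(G)$ for every triple $G$.*

*Proof.* For $\nu_1\prec\nu_2\prec\nu_1'\prec\nu_2'$, Lemma 5.1 gives
$$w(\nu_1,\nu_1')+w(\nu_2,\nu_2')\le w(\nu_1,\nu_2')+w(\nu_2,\nu_1').\tag{5.2}$$
For real $a<b$, let $\omega(a,b)$ be the supremum of $w(\nu,\nu')$ over blocks $\nu$ in $(-\infty,a)$ and $\nu'$ in $(b,\infty)$. By monotonicity, it is finite, and it is the limit of $w(\nu,\nu')$ as these blocks approach $a$ and $b$. So $\omega$ is non-decreasing and left-continuous in $a$, and non-increasing and right-continuous in $b$. Adding a constant to $h$, we may assume that $\omega(0,1)=0$.

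Let $W=\{(a,b)\mid-\infty\le a<b\le\infty\}\setminus\{(-\infty,\infty)\}$. We define a Lebesgue–Stieltjes measure $\mu$ on $W$. For real $a_1<a_2<b_1<b_2$, the rectangle $[a_1,a_2)\times(b_1,b_2]$ receives mass
$$\omega(a_2,b_1)-\omega(a_1,b_1)-\omega(a_2,b_2)+\omega(a_1,b_2),$$
which is non-negative by (5.2). The set $\{-\infty\}\times(b_1,b_2]$ receives the remaining mass $\lim_{a\to-\infty}(\omega(a,b_1)-\omega(a,b_2))\ge0$, and the edge $b=\infty$ is treated symmetrically. Then $\mu$ is finite on compact subsets of $W$. With $Q(a,b)=[-\infty,a)\times(b,\infty]$, it satisfies
$$\omega(a,b)=\int\big(\mathbf 1_{Q(a,b)}-\mathbf 1_{Q(0,1)}\big)\,d\mu.\tag{5.3}$$
In particular, $\omega$ is continuous outside countably many horizontal and vertical lines.

If $\nu\prec\nu'$ have supports $[a_1,a_2]$ and $[b_1,b_2]$, monotonicity gives
$$\omega(a_1,b_2)\le w(\nu,\nu')\le\omega(a_2+,b_1-).$$
Cut each of $\nu,\nu'$ into $n$ consecutive blocks $\nu_k,\nu_k'$ of equal mass. An $F$ that fits $[\nu,\kappa,\nu']$ also fits each $[\nu_k,\kappa,\nu_k']$, so $w(\nu,\nu')=n^{-1}\sum_kw(\nu_k,\nu_k')$. Apply the last bounds to each term and let $n\to\infty$. Since blocks have no atoms, bounded convergence yields
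$$w(\nu,\nu')=\int_0^1\omega\big(\nu^{-1}(u),\nu'^{-1}(u)\big)\,du,\tag{5.4}$$
where the inverses are quantile functions.

Identify $(a,b)\in W$ with $J=[a,b]\cap\mathbb R$. For atomless $G$, the set $B_G$ corresponds to a compact subset of $W$, so $\mu$ is admissible. For $G=[\nu,\kappa,\nu']$, the point $(a,b)$ lies in $Q(\nu^{-1}(u),\nu'^{-1}(u))$ exactly when $G(a)<ru<G(b)-\alpha$. Thus (5.3) and (5.4) give
$$r\,w(\nu,\nu')=\int\Big[\big(G(J)-\alpha\big)_+-r\mathbf 1_{Q(0,1)}(J)\Big]\,d\mu(J).$$
It follows that $r\,w(\nu,\nu')+H_\mu(G)=\bar\beta(G)$, where
$$\beta(y)=\int\Big[t_\Phi(J)\big(\mathbf 1_J(y)-\alpha\big)-r\mathbf 1_{Q(0,1)}(J)\Big]\,d\mu(J).$$
For $y$ in a bounded set, this integrand vanishes outside a fixed compact subset of $W$. Hence $\beta$ is locally bounded, and $g=h-\beta$ has the required properties. ∎

*Proof of sufficiency in Theorem 2.2(ii).* Fix $F\in\mathcal M_c$, and put $\psi=S(F,\cdot)-D_\mu(t_F,\cdot)-g$. By Lemma 5.1(i) and Proposition 5.3, $\psi$ integrates to zero under every triple fitted by $F$. The function $\chi=\psi\circ F^{-1}$ is locally integrable on $(0,1)$.

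For $0<u_1<u_2<r$, form a triple from the conditional distributions of $F$ on the quantile ranges $[u_1,u_2]$, $[r,\alpha]$ and $[u_1+\alpha,u_2+\alpha]$. (If $s=0$, any middle block will do.) Varying $u_1,u_2$ gives
$$\chi(u)+\chi(u+\alpha)=-\frac1r\int_r^\alpha\chi(v)\,dv\qquad\text{for almost all }u\in(0,r).$$
Since $\chi$ is integrable near $\alpha$ and $r$, it is therefore integrable near $0$ and $1$, and $\int_0^1\chi=0$. So $g$ is $F$-integrable and $\bar S(F,F)=\bar g(F)+H_\mu(F)$.

This holds for every $F\in\mathcal M_c$, so Lemma 3.1 applies with $\mathcal C=\mathcal M_c$ and $\phi=S(F,\cdot)-g$. The resulting function $e_F=\phi-D_\mu(t,\cdot)$ has integral zero under $F$ and non-negative integral under every member of $\mathcal M_c$. Mixing with a vanishing amount of $\Phi$ extends the latter property to all atomless distributions. No atomless distribution can then charge $\{e_F<0\}$, since we could condition on this set. ∎

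## 6 Zigzag scores

### 6.1 Construction

Let $\alpha<1/2$ and $m\ge1$. Choose thresholds $\theta_1,\dots,\theta_m$ that move inwards alternately from the left and from the right:
$$\theta_1<\theta_3<\theta_5<\dots<\theta_6<\theta_4<\theta_2.$$
Consider the decision problem with actions $k=0,\dots,m$ and losses $\ell_k=\xi_1+\dots+\xi_k$, where $\ell_0=0$ and
$$\xi_j(y)=\begin{cases}\mathbf 1\{y<\theta_j\}-\alpha,&j\text{ odd},\\ 2\alpha-\mathbf 1\{y\le\theta_j\},&j\text{ even}.\end{cases}$$

**Proposition 6.1.** *Let $\mathcal M=\mathcal M_c$, or let $\mathcal M=\mathcal M_0$ and $\alpha=1/3$. For $F\in\mathcal M$, an action $k(F)$ minimising $\bar\ell_k(F)$ can be chosen as a function of $\mathcal I_\alpha(F)$. Hence $Z(F,y)=\ell_{k(F)}(y)$ is an $\mathcal M$-consistent score of rank at most $m$.*

*Proof.* For $1\le j<m$, let $J_j$ be the closed interval between $\theta_j$ and $\theta_{j+1}$. Then $J_1\supset J_2\supset\cdots$ and
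$$\ell_{j+1}-\ell_{j-1}=\alpha-\mathbf 1_{J_j}.$$
The report determines the number $n$ of these intervals with $F(J_j)\ge\alpha$. An action $k<n$ is no better than $k+2$, and an action $k>n+1$ is worse than $k-2$. So $n$ or $n+1$ is optimal, according to the sign of $\bar\xi_{n+1}(F)$.

The report also determines the $\alpha$-quantile $q=\inf\{b\mid(-\infty,b)\in\mathcal I_\alpha(F)\}$ and a $2\alpha$-quantile $q'$. On $\mathcal M_c$, take $q'=\gamma_F(q)$. On $\mathcal M_0$ with $\alpha=1/3$, take $q'=\sup\{a\mid(a,\infty)\in\mathcal I_\alpha(F)\}$.

We have $\bar\xi_j(F)\le0$ if $j$ is odd and $\theta_j\le q$, or if $j$ is even and $\theta_j\ge q'$. In all other cases $\bar\xi_j(F)\ge0$. Applying this criterion with $j=n+1$ selects an optimal action. ∎

We call these scores, and their mirror images under $y\mapsto-y$, *zigzag scores*. The following example proves necessity in Theorem 2.2(i).

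**Example 6.2.** Let $\alpha=1/3$, $m=2$, $\theta_1=1.5$ and $\theta_2=2.5$. Two forecasters base their reports on the following distributions on $\{1,2,3\}$.

| | Day 1 | Day 2 | Optimal actions |
|---|---|---|---|
| First forecaster | $(0.4,0.3,0.3)$ | $(0.2,0.4,0.4)$ | $0$ and $1$ |
| Second forecaster | $(0.3,0.4,0.3)$ | $(0.4,0.2,0.4)$ | $2$ and $0$ |

Suppose that the same outcome $y\in\{1,2,3\}$ occurs on both days. Each forecaster includes an interval that contains exactly one of the three points on exactly one day. Each includes an interval that contains at least two of them on both days. There are no ties, and all four distributions charge $y$. So the Murphy diagrams coincide, and every mixture gives both forecasters the same total score. Their total zigzag scores differ by
$$\ell_1(y)-\ell_2(y)=\tfrac13-\mathbf 1\{y=3\}\ne0.$$

### 6.2 No bound on the rank suffices

*Proof of Theorem 2.3(ii).* Let $Z$ be the score of Proposition 6.1 with $m=d+1$, and put
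$$X=\{x\in\mathbb R^m\mid |x_j|<\min(\alpha/2,1-2\alpha)\text{ for all }j,\ x_j<x_{j+2}\text{ for }j\le m-2\}.$$
For $x\in X$, define $G_x\in\mathcal M_c$ by $G_x(\theta_j)=\alpha+x_j$ for odd $j$ and $G_x(\theta_j)=2\alpha-x_j$ for even $j$. On each interval cut out by the thresholds, let $G_x$ have the same conditional distribution as $\Phi$. Then $x\mapsto G_x$ is affine, and $\bar\ell_k(G_x)=x_1+\dots+x_k$.

Let $C_k\subset X$ be the set on which action $k$ is optimal. For small $\varepsilon>0$, the following points belong to $X$.

- At the point $x^k$ with coordinates $\varepsilon(j-k-\frac12)$, only $k$ is optimal.
- At the point with coordinates $\varepsilon(j-k-1)$, exactly $k$ and $k+1$ are optimal.
- At the point obtained from $x^{k+1}$ by exchanging coordinates $k+1$ and $k+2$, exactly $k$ and $k+2$ are optimal.

For $l-k\in\{1,2\}$, the set $C_k\cap C_l$ therefore contains a non-empty, relatively open part of the hyperplane $x_{k+1}+\dots+x_l=0$. Choose a finite set $P\subset X$ containing $x^0,\dots,x^m$ and $m$ affinely independent points of each such intersection. The set $P$ affinely spans $\mathbb R^m$.

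To a consistent score $S$, attach the array of regrets
$$\rho_k(x)=\bar S(G_{x^k},G_x)-\bar S(G_x,G_x)\ge0,\qquad 0\le k\le m,\ x\in P.$$
For any array $\rho$, put
$$T(\rho)=\sum_k\sum_{x\in P}\rho_k(x),\qquad E(\rho)=\sum_k\sum_{x\in P\cap C_k}\rho_k(x).$$
Let $\mathcal K$ consist of the non-negative arrays for which the $m$ functions $\rho_k-\rho_0$, $k\ge1$, are affine in $x$ and linearly dependent. This set is closed and invariant under positive scaling. It contains the array of every consistent score of rank at most $d$.

We claim that $\rho\in\mathcal K$ and $E(\rho)=0$ imply $\rho=0$. For $l-k\in\{1,2\}$, the affine function $\rho_l-\rho_k$ vanishes on $P\cap C_k\cap C_l$. Hence
$$\rho_l-\rho_k=c_{k,l}\,(x_{k+1}+\dots+x_l)$$
for some constant $c_{k,l}$. The identity
$$c_{k,k+2}(x_{k+1}+x_{k+2})=c_{k,k+1}x_{k+1}+c_{k+1,k+2}x_{k+2}$$
forces all these constants to have one value $c$. So $\rho_k-\rho_0=c(x_1+\dots+x_k)$, and linear dependence gives $c=0$. All the $\rho_k$ thus coincide. They vanish because every $x\in P$ lies in some $C_k$, which proves the claim.

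The set $\mathcal K\cap\{T=1\}$ is compact, so there is a $\Lambda>0$ with $T\le\Lambda E$ on $\mathcal K$. Form a comparison with two kinds of cases, both with outcome distribution $G_x$.

- For each $k$ and each $x\in P$, include a case of weight $1$ in which the first forecaster uses $G_{x^k}$ and the second uses $G_x$.
- For each $k$ and each $x\in P\cap C_k$, include a case of weight $\Lambda$ with the roles reversed.

Then $\Delta(S)=T(\rho)-\Lambda E(\rho)$, which is non-positive whenever the rank is at most $d$. For $Z$ we have $E=0<T$. Hence $\Delta(Z)>0$, and $Z$ has rank exactly $d+1$.

For the last assertion, average $Z$ over threshold vectors drawn uniformly from a small cube centred at $(\theta_1,\dots,\theta_m)$. The average $Z'$ is consistent. As the cube shrinks, its regret array converges to that of $Z$, because the $G_x$ are continuous and the optimal action at $x^k$ is unique. So $\Delta(Z')>0$ for a small cube.

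For $F\in\mathcal M_c$ and $k<l$, the difference $\bar\ell_l(F)-\bar\ell_k(F)$ is strictly monotone in $\theta_l$. For almost every threshold vector, the optimal action at $F$ is therefore unique, and a sufficiently small contamination of $F$ does not change it. By dominated convergence, $Z'$ is continuous at $F$.

Finally, add to $Z'$ a small multiple of $\int S_{[a,b]}\,d\mu(a,b)$, where $\mu$ is finite with positive Lebesgue density. This score is strictly $\mathcal M_c$-consistent. It is continuous at each $F\in\mathcal M_c$, since the ties of $F$ form a curve of measure zero. ∎

Taking $d=1$ and applying Lemma 3.2 shows that the last score is not a mixture. This proves necessity in Theorem 2.2(ii), and completes the proofs of both main theorems.

### 6.3 The level one third

At the exceptional level, the zigzag scores supply everything that is missing on a finite set of outcomes.

**Proposition 6.3.** *Let $\alpha=1/3$, let $S$ be consistent on the generic distributions, and let $O\subset\mathbb R$ be finite. There are a function $h$ on $O$ and a finite non-negative combination $S'$ of elementary and zigzag scores such that*
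$$S(p,y)=h(y)+S'(p,y)$$
*for all generic $p$ supported in $O$ and all $y\in O$.*

*Proof.* See the Appendix. ∎

For generic forecasts and finitely many observations, dominance under the elementary and zigzag scores is therefore equivalent to dominance under all $\mathcal M_0$-consistent scores. We do not give a corresponding list of generators for $\mathcal M_c$ and $\alpha<1/2$. By Theorem 2.3(ii), any family that decides dominance there must have unbounded rank.

## 7 Connections to the literature

### 7.1 Statistical forecast evaluation

The closest earlier result is the construction of FFHR recalled in Section 2.2. Fissler, Hlavinová and Rudloff (2021) construct scores for set-valued systemic risk measures in the same way. Our model for a converse is Ehm et al. (2016), who treat quantiles and expectiles. Their representations have the same form at every level.

For finite vectors of quantiles, Fissler and Ziegel (2016, Proposition 4.2) show under smoothness assumptions that strictly consistent scores are sums of scores for the components. Brehmer and Gneiting (2021) build on this to represent symmetric scores for the equal-tailed interval as mixtures. These results concern a single interval or finitely many quantiles. We know of no earlier converse, or counterexample to one, for the whole class of prediction intervals.

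Lemma 3.1 is an instance of the classical description of proper scores as supergradients of their Bayes risk (Savage, 1971; Gneiting and Raftery, 2007).

### 7.2 Convex geometry

The polyhedral view of elicitation used in Section 4.1 goes back to Lambert and Shoham (2009). The wall weights in (4.1) are edge lengths of a dual polytope, and the way they propagate is familiar from the study of Minkowski summands. Padrol, Pilaud and Poullot (2021) show that the summands of the zonotope of a triangle-free graph are sums of segments. Padrol and Poullot (2025) treat polytopes whose two-dimensional faces are parallelograms or triangles. Proposition 4.2 uses the same mechanism, with Lemma 4.1 as the ingredient specific to prediction intervals.

The compactness argument in Section 6.2 adapts ideas of Shephard (1963, 1964): chains of triangles make a polytope indecomposable, and an indecomposable polytope cannot be approximated by sums of simpler bodies. What makes these ideas applicable here is that $\mathcal I_\alpha$ solves the zigzag problems, whose loss functions span simplices of every dimension.

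### 7.3 Transport inequalities

Inequality (5.2) is the Monge condition of transportation theory (Hoffman, 1963). At $\alpha=1/2$, inequality (A.1) below is the condition of Kalmanson (1975). For finite metrics, Chepoi and Fichet (1998) show that this condition is equivalent to a decomposition into circular splits. Their theorem is a discrete counterpart of Proposition 5.3 at that level.

## Appendix: Technical proofs

*Proof of Lemma 5.2.* We use the following patching argument twice. Suppose that $\eta$ is a function on blocks and that, for each integer $N\ge2$, some Borel function $f_N$ satisfies $\eta(\nu)=\bar f_N(\nu)$ for all blocks in $(-N,N)$. Put $h=f_N$ on $\{N-2\le|y|<N-1\}$. Cutting a block at the integers shows that $\eta(\nu)=\bar h(\nu)$ for every block.

**Case $s>0$.** If $F$ fits both $[\nu,\kappa_1,\nu']$ and $[\nu,\kappa_2,\nu']$, then
$$H([\nu,\kappa_1,\nu'])-H([\nu,\kappa_2,\nu'])=s\big(\bar S(F,\kappa_1)-\bar S(F,\kappa_2)\big).$$
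By Lemma 5.1(ii), the left side is the same for two pairs $(\nu,\nu')$ if one precedes the other in both coordinates. Any two pairs surrounding $\kappa_1,\kappa_2$ are preceded by a third such pair. So the left side does not depend on $(\nu,\nu')$.

Choose $F_N\in\mathcal M_c$ with $F_N^{-1}(r)<-N$ and $F_N^{-1}(\alpha)>N$. Let $h_N$ be $S(F_N,\cdot)$ plus a constant, normalised by $\int_0^1h_N(y)\,dy=0$. By the preceding paragraph, $\bar h_N(\kappa)$ is the same for all $N$ such that $\kappa$ lies in $(-N,N)$. Patching gives a function $h$ for which (5.1) holds with $w$ independent of $\kappa$.

For monotonicity, let $\nu_1\prec\nu_2\prec\nu'$. Choose further blocks with
$$\sigma\prec\nu_1\prec\nu_2\prec\kappa\prec\sigma'\prec\nu'.$$
Then
$$r[\sigma,\nu_2,\sigma']+s[\nu_1,\kappa,\nu']=r[\sigma,\nu_1,\sigma']+s[\nu_2,\kappa,\nu'],$$
and a single $F$ fits both triples on the left. Lemma 5.1(iii) gives $w(\nu_1,\nu')\le w(\nu_2,\nu')$. Monotonicity in the second argument follows by reflection.

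**Case $s=0$.** For blocks with disjoint supports, put $c(\nu,\nu')=2H((\nu+\nu')/2)$. For $\nu_1\prec\nu_2\prec\nu_3\prec\nu_4$, Lemma 5.1 gives
$$c(\nu_1,\nu_3)+c(\nu_2,\nu_4)\ge\max\big\{c(\nu_1,\nu_2)+c(\nu_3,\nu_4),\ c(\nu_1,\nu_4)+c(\nu_2,\nu_3)\big\}.\tag{A.1}$$
Fix $\nu_1\prec\nu_2$, and write $\tau(\sigma)=c(\sigma,\nu_2)-c(\sigma,\nu_1)$. By (A.1),
$$\tau(\sigma'')\le\tau(\sigma)\le\tau(\sigma')\qquad\text{whenever }\sigma\prec\sigma'\prec\nu_1\prec\nu_2\prec\sigma''.$$
As the support of $\sigma$ moves to $-\infty$, the values $\tau(\sigma)$ thus converge to a finite limit $\tau_*$, and
$$\tau(\sigma'')\le\tau_*\le\tau(\sigma)\qquad\text{whenever }\sigma\prec\nu_1,\ \nu_2\prec\sigma''.\tag{A.2}$$
It suffices to find one function $h$ with $\bar h(\nu_2)-\bar h(\nu_1)=\tau_*$ for every pair $\nu_1\prec\nu_2$. Indeed, (A.2) then states the required monotonicity of $w(\nu,\nu')=\bar h(\nu)+\bar h(\nu')-c(\nu,\nu')$.

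Choose $F_N\in\mathcal M_c$ with median $-N$, and define $h_N$ as in the first case. For $\nu_1\prec\nu_2$ in $(-N,N)$, let $\sigma_i$ be the block that $\gamma_{F_N}$ carries to $\nu_i$. These blocks lie to the left of $-N$. Since $F_N$ attains the infimum defining $c(\sigma_i,\nu_i)$,
$$\tau_*\le\tau(\sigma_1)\le\bar h_N(\nu_2)-\bar h_N(\nu_1)\le\tau(\sigma_2).\tag{A.3}$$
Hence $\bar h_N(\nu_2)-\bar h_N(\nu_1)\to\tau_*$. Comparing a given block $\nu$ and the uniform distribution on $[0,1]$ with a block to the right of both shows that $\eta(\nu)=\lim_N\bar h_N(\nu)$ exists.

Fix $N$. On the blocks in $(-N,N)$, the function $\zeta=\bar h_N-\eta$ is non-decreasing by (A.3), and it respects the convex combinations obtained by cutting. Let $f(y)$ be the supremum of $\zeta$ over the blocks in $(-N,y)$. Then $f$ is finite and non-decreasing on $(-N,N)$. A block $\nu$ with support $[a,b]$ satisfies $f(a)\le\zeta(\nu)\le f(b+)$. Cutting $\nu$ ever more finely gives $\zeta(\nu)=\bar f(\nu)$. So $h_N-f$ represents $\eta$ on $(-N,N)$, and patching provides $h$. ∎

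*Proof of Proposition 6.3.* We use the notation of Section 4.1. For $0<i,j<N$, write
$$L_i=\{y_1,\dots,y_i\},\qquad R_j=\{y_{j+1},\dots,y_N\},\qquad M_{ij}=\{y_{i+1},\dots,y_j\}\quad(i<j).$$
By Lemma 4.1, a face of codimension two lies either in exactly two hyperplanes or in exactly the three hyperplanes of a partition $L_i,M_{ij},R_j$. As in Proposition 4.2, weights can change only across faces of the second kind. The wall weights therefore have the following form.

- In $\Pi_{M_{ij}}$, the weight is $w_{ij}^+$ where $p(L_i)>1/3$, and $w_{ij}^-$ where $p(L_i)<1/3$.
- In $\Pi_{L_i}$, it is $a_i(j)$ where the $2/3$-quantile is $y_j$, for $i<j\le N$.
- In $\Pi_{R_j}$, it is $b_j(i)$ where the $1/3$-quantile is $y_i$, for $1\le i\le j$.

Add the six jumps around a face of the second kind. The only linear relation among the three normals is $v_{L_i}+v_{M_{ij}}+v_{R_j}=0$, so
$$w_{ij}^+-w_{ij}^-=a_i(j+1)-a_i(j)=b_j(i+1)-b_j(i).\tag{A.4}$$

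We read these equations as a network flow. For each $L_i$, draw a directed line whose successive edges carry $a_i(N),\dots,a_i(i+1)$. For each $R_j$, draw one whose edges carry $b_j(1),\dots,b_j(j)$. For $i<j$, the two lines cross at a node with incoming edges $a_i(j+1),b_j(i)$ and outgoing edges $a_i(j),b_j(i+1)$. The network is acyclic, and (A.4) implies that flow is conserved at every node.

If the flow is non-zero, the first edge of some line is positive. Start a walk there. At each node, continue along the current line if its next edge is positive, and otherwise turn onto the crossing line. Stop at the end of a line. By (A.4), every edge of the walk is positive. Moreover, a turn from $L_i$ to $R_j$ implies $w_{ij}^+>0$, and a turn from $R_j$ to $L_i$ implies $w_{ij}^->0$.

For each line visited, choose a threshold in $(y_i,y_{i+1})$ if the line is $L_i$, and in $(y_j,y_{j+1})$ if it is $R_j$. These thresholds move inwards alternately from the two sides, so they define a zigzag score $Z$. Its expected loss increments $x_k=\bar\xi_k(p)$ are the corresponding numbers $p(L_i)-1/3$ or $p(R_j)-1/3$. They satisfy $x_k<x_{k+2}$ on the open simplex.

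We claim that every wall with positive weight for $Z$ has positive weight for $S$. On such a wall, two actions $k<l$ are optimal. If $l\ge k+3$, optimality gives $x_{k+1}+x_{k+2}\ge0\ge x_{l-1}+x_l$. This is impossible, since $x_j+x_{j+1}$ increases strictly with $j$. Two cases remain.

- If $l=k+1$, then $x_l=0$ and $x_{l-1}\le0\le x_{l+1}$, omitting undefined terms. The wall corresponds to an edge of the $l$-th line visited, between the points where the walk enters and leaves it. That edge is positive.
- If $l=k+2$, then $x_{k+1}+x_{k+2}=0$ and $x_{k+1}\ge0$. The wall lies in the hyperplane $\Pi_{M_{ij}}$ of the $(k+1)$-th turn. Its weight is $w_{ij}^+$ if that turn leaves $L_i$, and $w_{ij}^-$ if it leaves $R_j$. Either way it is positive.

The optimal action is not constant on the chambers, as one sees by comparing distributions near $\delta_{y_1}$ and $\delta_{y_N}$. So $Z$ has a wall of positive weight. Subtract from $S$ the largest multiple of $Z$ that leaves all wall weights non-negative. This reduces the number of positive walls. It preserves the form of the weights and (A.4), since these are linear conditions that also hold for $Z$.

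After finitely many such steps the flow is zero, and (A.4) gives $w_{ij}^+=w_{ij}^-$. The remainder has the same wall weights as $\sum_{i<j}w_{ij}^+S_{[y_{i+1},y_j]}$, so on the chambers the two differ by a function of $y$ alone. Generic distributions on the boundary are covered as in Proposition 4.2. ∎
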